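# A short proof that rational mixed-integer convex representable sets of natural numbers are eventually periodic

Claude

*Autonomous unpublished manuscript*

Lubin, Zadik and Vielma (2017) characterized the infinite sets of natural numbers that have a mixed-integer convex (MICP) formulation satisfying their rationality condition. They are the unions of a finite set with a periodic set, or equivalently with a rational mixed-integer linear (MILP) representable set. We give a short, elementary proof of the full theorem. The feasible integer assignments lie in finitely many parallel slices. On each slice the represented number is an affine function of the assignment, and the values of this function form a point or a periodic set. The same slices yield short proofs of known structure theorems for certain closed sets and piecewise linear functions with rational MICP formulations.

*Key words:* mixed-integer convex programming; representability; recession directions; periodic sets

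---

## 1. Introduction

Which sets can be described by convex constraints together with integrality requirements? For rational linear constraints the answer is due to Jeroslow and Lowe [1], and it forces an infinite representable set of natural numbers to be periodic. Lubin, Zadik and Vielma [3] found that general convex constraints can describe infinite sets of natural numbers containing no infinite arithmetic progression. They also showed that a rationality condition on the formulation restores periodicity up to finitely many points. In [4, Theorem 6] they established this characterization for a simpler rationality condition. That theorem is our subject.

The proofs in [3, 4] use induction on the dimension of the formulation. One chooses an integer recession direction and separates the integer assignments into parity classes. Each class either represents a periodic set or can be given a new formulation of lower dimension. In [4, Lemmas 10–17] this requires the Hermite normal form, subgradients, support functions, and a check that rationality survives each reformulation. The journal version [2] contains a more general decomposition, for closed rational MICP representable sets whose convex subsets have uniformly bounded diameter. We take its statement from [6], and our comparison of proofs is with [3, 4].

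We keep two ideas from [3, 4]: integer recession directions can be factored out one after another, and a convex family of single points is affine. Our method is also close to that of Xu, Wei and Yu [6], who prove without any rationality assumption that compact MICP representable sets are finite unions of convex sets. They slice the formulation until, by Khinchin's flatness theorem, every shrunken copy of the relaxed index set contains an integer point. We use a similar property of slices, but obtain it by rounding. Their results concern finite convex decompositions rather than periodicity.

The contributions are as follows.

1. **A direct proof for subsets of the natural numbers.** We choose all the recession directions at the outset, looking only at the relaxed index set. One rounding lemma, applied twice, then gives first an affine function and then a period. The formulation is never changed, so no unimodular transformations or relaxations are needed. The proof also uses no parity classes, subgradients, support functions or limits.

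2. **Further uses of the rounding lemma.** For rational MICP formulations, and under the hypotheses recalled in Section 3, we recover [4, Theorems 4 and 5], [2, Theorem 5.1] and the periodicity assertion of [4, Theorem 7].

Section 2 contains the definitions and Section 3 the statements. Section 4 gives the complete proof of the main theorem, and Section 5 treats the further uses. Throughout, $\mathbb N=\{0,1,2,\dots\}$. Points of $\mathbb R^{n+p+d}$ are written $(x,y,z)$, and $\operatorname{proj}_x$ and $\operatorname{proj}_z$ are the corresponding coordinate projections.

## 2. Mixed-Integer Convex Representability

### 2.1. Formulations

We use the terminology of [4].

**Definition 1.** A closed convex set $M\subseteq\mathbb R^{n+p+d}$ is an *MICP formulation* of the set
$$S=\operatorname{proj}_x\big(M\cap(\mathbb R^{n+p}\times\mathbb Z^d)\big).$$
Its *relaxed index set* is $C=\operatorname{proj}_z(M)$. Its *$z$-projected sets* are $A_z=\{x:(x,y,z)\in M\text{ for some }y\}$, for $z\in C$. If $M$ can be chosen to be a rational polyhedron, then $S$ is *rational MILP representable*. □

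Each $A_z$ is nonempty and convex, and $S=\bigcup_{z\in C\cap\mathbb Z^d}A_z$. Convexity of $M$ gives
$$\lambda A_z+(1-\lambda)A_{z'}\subseteq A_{\lambda z+(1-\lambda)z'}\qquad(z,z'\in C,\ 0\le\lambda\le1).\tag{1}$$

We also recall that a map $z\mapsto x$ with a nonempty convex graph $G$ is the restriction of an affine map. Indeed, the span of the symmetric convex set $G-G$ consists of multiples of its elements. It therefore contains no $(x,0)$ with $x\ne0$, and so lies in the graph of a linear map.

### 2.2. Rational MICP

A vector $r$ is a *recession direction* of a set $K$ if $z+tr\in K$ for all $z\in K$ and $t\ge0$.

**Definition 2** ([4, Definition 7]). An MICP formulation is *rational* if every image of its relaxed index set under a rational affine map is bounded or has a nonzero integer recession direction. A set with such a formulation is *rational MICP representable*. □

**Definition 3.** A nonempty set $S\subseteq\mathbb R^n$ is *periodic* if $S+q\subseteq S$ for some $q\neq0$, called a *period*. □

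A period of a subset of $\mathbb N$ is necessarily a positive integer. For infinite subsets of $\mathbb N$ this is therefore the notion used in [4].

## 3. Main Results

### 3.1. Representability of subsets of the natural numbers

**Theorem 1** ([4, Theorem 6]). *For an infinite set $S\subseteq\mathbb N$, the following conditions are equivalent.*

*(a) $S$ is rational MICP representable.*

*(b) $S=S_0\cup S_1$ with $S_0$ finite and $S_1$ periodic.*

*(c) $S=S_0\cup S_1$ with $S_0$ finite and $S_1$ rational MILP representable.*

The substance is the implication (a) ⇒ (b). Our argument for it works in any dimension.

**Proposition 1.** *A rational MICP representable set $S\subseteq\mathbb R^n$ that contains no segment of positive length is a finite union of points and periodic sets.*

In particular, such a set is finite if it is bounded. So the set of fractional parts of the integer multiples of $\sqrt2$ [4, Example 3] is not rational MICP representable. This case was left undecided in [4].

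### 3.2. Representability of closed sets

**Theorem 2.** *Let $S\subseteq\mathbb R^n$ be a closed set with a rational MICP formulation.*

*(i) If some bounded set meets $A_z$ for every $z\in C\cap\mathbb Z^d$, then $S$ is a finite union of closed convex sets.*

*(ii) If the sets $A_z$, $z\in C\cap\mathbb Z^d$, have uniformly bounded diameter, then $S$ is a finite union of compact convex sets and closed periodic sets.*

Part (i) covers compact sets [4, Theorem 4]. It also covers the epigraphs of [4, Theorem 5], whose $z$-projected sets all meet a copy of the compact domain placed at a fixed height. These two special cases are proved without rationality in [6]. Part (ii) gives [2, Theorem 5.1].

### 3.3. Representability of piecewise linear functions

The next statement is the implication (a) ⇒ (b) of [4, Theorem 7].

**Theorem 3.** *Let $P:\mathbb R_+\to\mathbb R$ be affine with slope $s(i)$ on each interval $[i,i+1]$, $i\in\mathbb N$. Suppose its graph has a rational MICP formulation in which every $A_z$, $z\in C\cap\mathbb Z^d$, is the graph of $P$ over one such interval. Then there is an integer $q\ge1$ with $s(i+q)=s(i)$ for all but finitely many $i$.*

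## 4. Proofs of main results

### 4.1. Basic properties

**Lemma 1 (Rounding).** *Let $C\subseteq\mathbb R^d$ be the relaxed index set of a rational MICP formulation. There are $k\ge0$ and $r^1,\dots,r^k\in\mathbb Z^d$ such that, with $L_0=\{0\}$ and $L_j=\operatorname{span}(r^1,\dots,r^j)$:*

*(i) each $r^j$ is a recession direction of $C+L_{j-1}$;*

*(ii) finitely many translates of $L_k$ cover $C\cap\mathbb Z^d$;*

*(iii) if $z\in C+L_j$ and $N$ is a positive integer, then $z+Nv\in C$ for some $v\in L_j\cap\mathbb Z^d$.*

*Proof.* Given $r^1,\dots,r^j$, let $\pi_j$ be the orthogonal projection onto $L_j^\perp$, which is a rational map. If $\pi_j(C)$ is bounded, stop and put $k=j$. Otherwise let $r^{j+1}$ be a nonzero integer recession direction of $\pi_j(C)$. It lies in $L_j^\perp$, so the process stops within $d$ steps. It is also a recession direction of $\pi_j(C)+L_j=C+L_j$, which is (i).

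The set $\pi_k(C\cap\mathbb Z^d)$ is bounded and its points have a common denominator. Hence it is finite, which is (ii).

Part (iii) is trivial for $j=0$. If $j\ge1$ and $z\in C+L_j$, then $z+tr^j\in C+L_{j-1}$ for some real $t$. By (i) we may round $t$ up to a multiple of $N$. Now apply the case $j-1$ to $z+tr^j$. □

Fix these vectors. A *slice* is a set
$$D=C\cap(z^0+L_k)\qquad\text{with }z^0\in C\cap\mathbb Z^d.$$
By Lemma 1(ii) there are finitely many slices, and $S$ is the union of the sets $S_D=\bigcup_{z\in D\cap\mathbb Z^d}A_z$.

**Lemma 2.** *If $D$ is a slice and $f(z)=Tz+b$ is an affine map, then $f(D\cap\mathbb Z^d)$ is a point or a periodic set.*

*Proof.* If $T$ vanishes on $L_k$, then $f$ is constant on $D$. Otherwise take the least $j$ with $Tr^j\ne0$, and let $z\in D\cap\mathbb Z^d$. By Lemma 1(i), $z+r^j\in C+L_{j-1}$. Lemma 1(iii) with $N=1$ gives $v\in L_{j-1}\cap\mathbb Z^d$ such that $z+r^j+v\in D\cap\mathbb Z^d$. Since $Tv=0$, the value of $f$ at this point is $f(z)+Tr^j$. Thus $Tr^j$ is a period. □

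### 4.2. Representability of subsets of the natural numbers

*Proof of Proposition 1.* For $z\in C\cap\mathbb Z^d$, the set $A_z$ is a convex subset of $S$ and hence a single point. We show that the same holds at every point $z$ of a slice $D=C\cap(z^0+L_k)$.

Apply Lemma 1(iii) with $N=2$ to the reflected point $2z^0-z\in C+L_k$. This gives $v\in\mathbb Z^d$ with $z'=2z^0-z+2v\in C$. The midpoint of $z$ and $z'$ is the integer point $z^0+v$, and by (1),
$$\tfrac12A_z+\tfrac12A_{z'}\subseteq A_{z^0+v}.$$
The right side is a single point, so $A_z$ is a single point, say $f(z)$.

By (1), the graph of $f$ over $D$ is convex, so $f$ is affine. By Lemma 2, each of the finitely many sets $S_D=f(D\cap\mathbb Z^d)$ is a point or a periodic set. □

*Proof of Theorem 1.* (a) ⇒ (b). By Proposition 1, $S$ is a finite union of points and periodic sets. At least one periodic set occurs, since $S$ is infinite. Choose a period for each. These are positive integers, and their product is a period of the union of the periodic sets.

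(b) ⇒ (c). Let $q$ be a period of $S_1$. Let $B$ consist of the least element of $S_1$ in each residue class modulo $q$ that meets $S_1$. Then $S_1=B+q\mathbb N$. With integer variables $z_b$ and $m$, this set has the formulation
$$x=\sum_{b\in B}bz_b+qm,\qquad\sum_{b\in B}z_b=1,\qquad z\ge0,\quad m\ge0.$$

(c) ⇒ (b). Since $S_1$ is an infinite subset of $\mathbb N$, the coordinate $x$ is unbounded above on the rational polyhedron that formulates it. A linear function that is unbounded above on a rational polyhedron is positive on some rational recession direction (see, e.g., [5]). Scale such a direction to be integer. Adding it preserves feasibility and integrality, so its $x$-coordinate is a period of $S_1$.

(b) ⇒ (a). We specialize the quadratic construction of [4, Lemma 4]. Write $S_1=B+q\mathbb N$ as above, put $F=S_0\cup B$, and let $\Delta=\{z\in\mathbb R^F_+:\sum_az_a=1\}$. Abbreviate $w=\sum_{b\in B}z_b$. With integer variables $(z,m)$ and continuous auxiliary variables $(u,t)$, impose
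$$x=\sum_{a\in F}az_a+qu,\qquad u^2\le tw,\qquad(m-u)^2\le t(1-w),\qquad z\in\Delta,\quad m,t\ge0.\tag{2}$$
These linear and rotated second-order cone constraints define a closed convex set.

Every $(z,m)\in\Delta\times\mathbb R_+$ extends to a solution, by taking $u=wm$ and $t=m^2$. So the relaxed index set is $\Delta\times\mathbb R_+$. A rational affine image of this set is a polytope plus $\mathbb R_+\rho$ for a rational vector $\rho$. It is therefore bounded or has a nonzero integer recession direction.

Finally, an integer $z\in\Delta$ selects one element $a\in F$. If $a\notin B$, then $w=0$, so $u=0$ and $x=a$. If $a\in B$, then $w=1$, so $u=m$ and $x=a+qm$. Hence (2) is a rational MICP formulation of $S$. □

## 5. Other proofs

Nothing in this section is needed for Theorem 1. Fix a slice $D=C\cap(z^0+L_k)$. Given $z\in D$ and an integer $N\ge2$, apply Lemma 1(iii) to $Nz^0-(N-1)z$. This yields $z'\in D$ such that
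$$\big(1-\tfrac1N\big)z+\tfrac1Nz'\in D\cap\mathbb Z^d.\tag{3}$$
By (1), the $z$-projected set at this integer point contains a translate of $(1-\frac1N)A_z$.

*Proof of Theorem 2.* As $S$ is closed, it is the union of the finitely many closures $\operatorname{cl}(S_D)$. We examine one of them.

(i) Let $x^1\in A_{z^1}$ and $x^2\in A_{z^2}$ with $z^1,z^2\in D\cap\mathbb Z^d$. Put $x=(x^1+x^2)/2$ and $z=(z^1+z^2)/2$, so that $x\in A_z$. For odd $N$ the vector $(N-1)z$ is integer, and hence so is the point $z'$ in (3). Choose $x'\in A_{z'}$ in the given bounded set. Then $(1-\frac1N)x+\frac1Nx'$ belongs to $S_D$ and tends to $x$ as $N\to\infty$. It follows that $\operatorname{cl}(S_D)$ is closed under midpoints, so it is convex.

(ii) Let $\delta$ be the diameter bound. By (3) with $N=2$, every $A_z$ with $z\in D$ has diameter at most $2\delta$. Consider the symmetric convex set
$$W=\{(x'-x,\,z'-z):z,z'\in D,\ x\in A_z,\ x'\in A_{z'}\}.$$
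Its gauge is a seminorm on $\operatorname{span}W$. The kernel $V$ of this seminorm lies in $W$, and $W$ is bounded modulo $V$. Every $(x,0)\in W$ satisfies $\|x\|\le2\delta$, so the subspace $V$ contains no such vector with $x\ne0$. Hence there is a linear map $T$ with $x=Tz$ on $V$. The linear map $(x,z)\mapsto x-Tz$ vanishes on $V$ and is therefore bounded on $W$. Thus, for some $\beta$,
$$\|x'-x-T(z'-z)\|\le\beta\qquad(z,z'\in D,\ x\in A_z,\ x'\in A_{z'}).\tag{4}$$

If $T$ vanishes on $L_k$, then $S_D$ is bounded by (4). The argument for (i) then shows that its closure is compact and convex.

Otherwise take the least $j$ with $Tr^j\ne0$. Let $z\in D\cap\mathbb Z^d$ and $x\in A_z$. For each $N\ge1$, Lemma 1 gives $v\in L_{j-1}\cap\mathbb Z^d$ with $z'=z+N(r^j+v)\in D$. For any $x'\in A_{z'}$,
$$x+\tfrac1N(x'-x)\in A_{z+r^j+v}\subseteq S_D.$$
By (4), this point is within $\beta/N$ of $x+Tr^j$. Letting $N\to\infty$ shows that $Tr^j$ is a period of $\operatorname{cl}(S_D)$. □

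*Proof of Theorem 3.* Fix a slice $D$. By (3) with $N=2$, every $A_z$ with $z\in D$ lies on a line. In particular, for $z^1,z^2\in D\cap\mathbb Z^d$ the set $\frac12A_{z^1}+\frac12A_{z^2}$ lies on a line. So all the segments indexed by $D\cap\mathbb Z^d$ have the same slope.

Letting $N\to\infty$ in (3) shows that, for every $z\in D$, the projection of $A_z$ on the first axis has length at most $1$. For integer $z$, write this projection as $[i(z),i(z)+1]$, and let
$$G=\operatorname{conv}\{(i(z),z):z\in D\cap\mathbb Z^d\}.$$
If $(t,z)\in G$, then by (1) the projection of $A_z$ contains $[t,t+1]$, so $z$ determines $t$. Thus $G$ is a convex graph, and $i$ is the restriction of an affine map.

By Lemma 2, $i(D\cap\mathbb Z^d)$ is a point or a periodic subset of $\mathbb N$. These finitely many sets cover $\mathbb N$, and $s$ is constant on each of them. A common period $q$ of the periodic ones has the required property. □
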